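# Prediction with the Wrong Parameters in Tree Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study belief propagation run with inexact parameters on tree Ising models with no external field and edge correlations at most $\beta<1$ in absolute value. Our main result is a stability inequality whose constant depends only on $\beta$. If the correlations between the predicted variable and all other variables have relative error $\epsilon$, then the computed posterior has root-mean-square error $O(\epsilon)$, whatever the depth, the degrees and the number of observed variables. For broadcasting on regular trees anywhere above the Kesten–Stigum threshold, a relative error on each edge that is small compared with the distance to the threshold suffices at every depth. As an application, let the edge correlations also be at least a fixed $\alpha\le\beta/2$ in absolute value. For $p$ variables, with $p$ large, $\eta$ small and $k\ge\alpha^{-2}$, we show that $\Theta(\eta^{-2}\log k\,\log p)$ samples are necessary and sufficient to make all posteriors given $k$ variables $\eta$-accurate. Moment matching attains this rate.**

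## I. Introduction

A graphical model is fitted once and then queried many times. On a tree, belief propagation (BP) answers each query exactly, but it does so for the fitted parameters and not the true ones. The value of the answer depends on how parameter errors travel through the computation.

Bresler and Karzand [4] asked how many samples make all posteriors $P(X_o|X_S)$ with $|S|\le k$ accurate. For tree Ising models with no external field they showed that moment matching needs $O(k\eta^{-2}\log p)$ samples. Their proof controls the joint law of the $k+1$ variables in total variation, and the factor $k$ is the price of doing so. A posterior, however, concerns a single bit. It might be accurate even when the true and fitted laws of $X_S$ are nearly singular.

**Motivating Question:** How much accuracy does BP lose when its parameters are inexact, and must the loss grow with the depth of the tree or the number of observed variables?

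Two standard approaches fail here. The first bounds derivatives in the worst case. On a $d$-ary tree with edge correlation $\mu$ this loses a factor $d\mu$ per level, while distant leaves are informative only when $d\mu^2>1$. The second uses data processing and channel comparison. These tools apply to true posteriors, and a message computed with wrong parameters is not one.

We answer the question for trees with no external field and edge correlations bounded away from $\pm1$.

- The posterior is a Lipschitz function of the relative errors in the correlations with the predicted node, uniformly over trees (Theorem III.1).
- Above the Kesten–Stigum threshold, small errors on the edges do not accumulate along paths, and distant errors are forgotten exponentially fast (Theorem III.2).
- If no edge is weaker than $\alpha$, the factor $k$ in the sample complexity becomes $\alpha^{-2}(1+\log k/\log(1/\alpha))$ (Theorem III.3). This is optimal in the range of parameters given in Theorem III.4.

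The reason for stability is that a message can be wrong in two ways. It can be less informative than it should be, or it can be miscalibrated, meaning that its confidence does not match its accuracy. To first order these two errors propagate separately. For each we construct a potential that cannot increase when messages are merged and that strictly decreases along edges. The decrease is of the same order as the nonlinear terms of BP, so it pays for them on every tree.

We do not treat external fields, and we do not know whether the dependence of the constants on $\beta$ can be removed.

### A. Related work

Prediction in tree Ising models was studied through local total variation in [4] for a known tree, and in [3], [2] for an unknown tree. The bounds of [4] and [2] need no assumption on the edge strengths, but they grow at least linearly in $k$.

Ihler, Fisher and Willsky [10] bound the effect of message errors in the worst case. Their bounds are uniform in the depth under a contraction condition. Mossel, Roch and Sly [12] consider inference with inexact parameters throughout the Kesten–Stigum regime. They build a robust linear estimator, which does not approximate the posterior. For BP itself, the robustness results we know of require a strong signal. Clancy, Lyu, Roch and Sly [6] allow constant-factor errors in the flip probabilities when these are sufficiently small. Hopkins and Li [9] allow semirandom corruption of the leaves when $d\mu^2\gtrsim\log d$.

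Mossel, Neeman and Sly [11], Abbe et al. [1], and finally Yu and Polyanskiy [15] showed that BP forgets noise at the leaves. The theorem of [15] holds down to the threshold. It concerns messages that are true likelihood ratios, so the decoder must know the parameters exactly.

Several of our ingredients are borrowed. Identity (IV.1) is Nishimori's [13], and our scores are the proper scoring rules of Savage [14]. Bhattacharyya weights were used as a potential for BP in [1]. Our potential for scores plays the role of the stringy tree lemma of [7] and its strict form in [15]. The main new ingredient is the potential for miscalibration.

## II. Model and Notation

An Ising model with no external field on a tree $\mathsf T=(\mathcal V,\mathcal E)$ with $p\ge2$ nodes is
$$P(x)=2^{-p}\prod_{(u,v)\in\mathcal E}(1+\mu_{uv}x_ux_v),\qquad x\in\{-1,+1\}^{\mathcal V}.$$
The edge products $X_uX_v$ are independent, with means $\mu_{uv}$. For any two nodes, $\mu_{uv}=\mathbb E X_uX_v$ is the product of the edge correlations on the path between them. We write $\mathcal P_{\mathsf T}(\alpha,\beta)$ for the models with $\alpha\le|\mu_e|\le\beta$ on every edge. A second model $Q$ on the same tree has correlations $\nu$. Expectations are under $P$ unless indicated.

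*a) Queries.* A query is a node $o$ and a nonempty set $S\not\ni o$. Root the tree at $o$. Delete all proper descendants of nodes in $S$, and then all subtrees containing no node of $S$. This changes neither model's posterior of $X_o$. What remains is the *query tree*, whose leaves are exactly its observed nodes.

Let $\pi(v)$ be the parent of $v$, and let $\mu_v,\nu_v$ be the correlations on the edge $(\pi(v),v)$. Put $a\oplus b=(a+b)/(1+ab)$, so that $\tanh x\oplus\tanh y=\tanh(x+y)$. The BP messages of the two models are $m_v=m'_v=X_v$ at a leaf, and otherwise
$$m_v=\bigoplus_{i:\pi(i)=v}\mu_im_i,\qquad m'_v=\bigoplus_{i:\pi(i)=v}\nu_im'_i .$$
Thus $m_v$ and $m'_v$ are the posterior means of $X_v$ given the leaves below $v$, under $P$ and $Q$ respectively. We set $I_v=\mathbb E m_v^2$.

*b) Estimation.* The prediction loss is
$$\mathcal R^{(k)}(P,Q)=\max_{(o,S):\,|S|\le k}\ \mathbb E\,\big|P(X_o=1|X_S)-Q(X_o=1|X_S)\big|.$$
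The definition also applies when $Q$ is an arbitrary *predictor*, that is, any rule assigning a probability to each triple $(o,S,x_S)$. Given $n$ i.i.d. samples from $P$ with empirical correlations $\widehat\mu_{uv}$, moment matching sets $\nu_e=\widehat\mu_e$ on every edge.

Throughout, $\beta\in(0,1)$ is fixed. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\beta$ and may change from line to line.

## III. Main Results

In the first two theorems, $P$ and $Q$ are models with no external field on the same tree, with $0<|\mu_e|\le\beta$ and $|\nu_e|\le\beta$. The query $(o,S)$ is arbitrary.

**Theorem III.1** (Stability). *If $|\nu_{ov}/\mu_{ov}-1|\le\epsilon$ for every node $v$ of the query tree, then*
$$\mathbb E\,(m'_o-m_o)^2\le C\epsilon^2 .$$

**Theorem III.2** (Stability when all messages are informative). *Suppose that $I_v\ge\iota>0$ at every node of the query tree, and that $|\nu_e/\mu_e-1|\le\epsilon\le c\,\iota$ on every edge. If $\nu_e=\mu_e$ on the first $\ell\ge0$ levels of edges, then*
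$$\mathbb E\,(m'_o-m_o)^2\le C\,(\epsilon/\iota)^2\,e^{-c\iota\ell}.$$
*One may take $\iota=1-1/\varrho$ whenever $\sum_{i:\pi(i)=v}\mu_i^2\ge\varrho>1$ at every non-leaf $v$.*

For broadcasting on a $d$-ary tree, $\varrho=d\mu^2$, so Theorem III.2 covers the whole reconstruction regime. With $\ell=0$ it says that BP at a slightly wrong temperature stays close to the Bayes posterior at every depth, although $\nu_{ov}/\mu_{ov}$ tends to $0$ or $\infty$. Without a lower bound on $I_v$, errors can add up along paths, as Lemma V.1 shows. That lemma also shows that the order $\epsilon^2$ in Theorem III.1 is optimal.

For the statistical results, define
$$\Lambda(k,\alpha)=\frac1{\alpha^2}\Big(1+\frac{\log k}{\log(1/\alpha)}\Big).$$

**Theorem III.3** (Sufficient samples). *Let $P\in\mathcal P_{\mathsf T}(\alpha,\beta)$ with $\alpha>0$, and let $\eta,\delta\in(0,1)$. If*
$$n\ge C\,\Lambda(k,\alpha)\,\eta^{-2}\log(p/\delta),$$
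*then with probability at least $1-\delta$ moment matching gives $\mathcal R^{(k)}(P,Q)\le\eta$. On the same event the Chow–Liu tree equals $\mathsf T$, so the tree need not be known.*

**Theorem III.4** (Necessary samples). *Let $\alpha\le\beta/2$, $\eta\le c$, $p\ge C$, $k\le p$ and $\alpha^{-2}\le\min\{k,p^{1/8}\}$. There is a tree $\mathsf T$ on $p$ nodes with the following property. If*
$$n\le c\,\Lambda(k,\alpha)\,\eta^{-2}\log p,$$
*then for every procedure that maps $\mathsf T$ and the samples to a predictor $Q$, some $P\in\mathcal P_{\mathsf T}(\alpha,\beta)$ has $\mathbb P[\mathcal R^{(k)}(P,Q)>\eta]\ge1/3$.*

For fixed $\alpha$ the rate is $\eta^{-2}\log k\log p$. As $\alpha$ decreases to $k^{-1/2}$, it rises to the rate $k\eta^{-2}\log p$ of [4].

## IV. Proof of the Stability Theorems

Both stability theorems follow from one statement, which allows each message to be rescaled.

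**Proposition IV.1.** *There is $c_0=c_0(\beta)>0$ such that the following holds. Suppose the nodes of the query tree carry numbers $r_v$ and $\epsilon_v\in(0,c_0]$, with $r_o=1$. Put $s_o=1$ and $s_v=r_{\pi(v)}\nu_v/\mu_v$. Assume that*
$$|r_v-1|\le\epsilon_v,\qquad |s_v-r_v|\le\epsilon_vI_v,\qquad \epsilon_v\le(1+c_0I_{\pi(v)})\,\epsilon_{\pi(v)}$$
*for all $v\ne o$. Then $\mathbb E(m'_o-m_o)^2\le C\epsilon_o^2I_o$.*

After relabeling the values of some spins, we may assume that all $\mu_e$ and $\nu_e$ are positive. Set $\theta=\beta^{1/2}$ and $\gamma=\beta^{1/4}$.

### A. Quantities of interest

*a) Messages.* Let $M_v=X_vm_v$ and $M'_v=X_vm'_v$. For a non-leaf $v$ with children $i$, let
$$Z_i=X_v\mu_im_i,\qquad Z'_i=X_v\nu_im'_i,\qquad J_i=\mathbb EZ_i^2=\mu_i^2I_i,\qquad J=\sum_iJ_i .$$
Messages are odd functions of the observations, so $(Z_i,Z_i')$ depends only on the edge products on the edge $(v,i)$ and below it. These pairs are therefore independent. Also $M_v=\bigoplus Z_i$ and $M'_v=\bigoplus Z'_i$.

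Call $Z$ *calibrated* if $Z=X_v\mathbb E[X_v|Y]$ for some collection $Y$ of observed spins. Examples are $M_v$ and every $\oplus$-sum of some of the $Z_i$. Conditioning on $Y$ gives
$$\mathbb EW=\mathbb E[ZW]\qquad\text{whenever }W=X_v\psi(Y).\tag{IV.1}$$
Hence $\mathbb E[(1-Z)g(Z)]=0$ for every odd $g$. Equivalently, given $|Z|$, the sign of $Z$ has mean $|Z|$. In particular $\mathbb EZ=\mathbb EZ^2$.

The function $B(z)=\sqrt{(1-z)/(1+z)}$ turns $\oplus$ into multiplication, and $\mathbb EB(Z)=\mathbb E\sqrt{1-Z^2}$ for calibrated $Z$. If $T$ is an $\oplus$-sum of some of the $Z_i$, then
$$I_v\ge\frac J{1+J},\qquad \mathbb ET^2\le2J.\tag{IV.2}$$
The first bound follows from $J=\mathbb E[M_v\sum_i Z_i]\le\sqrt{I_v(J+J^2)}$. The second follows from $1-\frac12\mathbb ET^2\ge\mathbb EB(T)\ge\prod_i(1-J_i)\ge1-J$.

*b) Test functions.* A *test function* is holomorphic on the open unit disc and real on the real axis. Write $|F|_\gamma=\sup_{|z|\le\gamma}|F'(z)|$. For $t\in(0,1]$ and calibrated $T$ with $|T|<1$, define
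$$D_tF(z)=\tfrac{1+t}2F(tz)+\tfrac{1-t}2F(-tz),\qquad K_TF(z)=\mathbb EF(z\oplus T).$$
These operators pull a test function back through an edge and through a merge. Note that $D_sD_t=D_{st}$. We use two types of test function:

- a *calibration test* is $F(z)=(1-z)g(z)$ with $g$ odd;
- a *score* satisfies $F'(z)=(1-z)w(z)$ with $w$ even.

Let $F$ be a score, let $X$ be a spin, let $a=\mathbb E[X|Y]$, and let $a'$ be a function of $Y$. Since $\frac{d}{dy}F(Xy)=(X-y)w(y)$,
$$\mathbb E[F(Xa')-F(Xa)]=-\mathbb E\int_a^{a'}(y-a)\,w(y)\,dy.\tag{IV.3}$$

Both operators preserve both types. Direct substitution shows that $D_t$ replaces $g(z)$ by $tg(tz)$ and $w(z)$ by $t^2w(tz)$. To describe $K_T$, attach to $F$ the odd function
$$\Gamma(h)=\operatorname{sech}(h)\,g(\tanh h)\qquad\text{or}\qquad\Gamma(h)=\int_0^h\operatorname{sech}^3(y)\,w(\tanh y)\,dy,$$
according to its type. Then $F(\tanh h)=e^{-h}\Gamma(h)$ in the first case, and $\frac d{dh}F(\tanh h)=e^{-h}\Gamma'(h)$ in the second. Given $|T|=\tanh b$, we have $T=\pm\tanh b$ with probabilities $e^{\pm b}/(2\cosh b)$. So $K_T$ is an average over $b$ of the maps
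$$\Gamma(h)\ \longmapsto\ \operatorname{sech}(b)\,\frac{\Gamma(h+b)+\Gamma(h-b)}2,\tag{IV.4}$$
and these preserve oddness.

For a child $i$ of $v$, let $K_i$ be $K_T$ with $T=\bigoplus_{j\ne i}Z_j$. The *pullback* of $F$ from $v$ to $i$ is
$$F_i=D_{\mu_i/\theta}\,K_i\,D_\theta F .$$

*c) Errors.* For $g=\sum g_jz^j$, let $\|g\|^2=\sum g_j^2$ be the squared Hardy norm. Define
$$\mathsf E_v(f)=\mathbb E[f(s_vM'_v)-f(M_v)],$$
$$\lambda_v^2=\frac{\mathbb E(s_vm'_v-m_v)^2}{I_v},\qquad \kappa_v=\sup_{g\text{ odd},\ \|g\|\le1}\frac{|\mathsf E_v(D_\theta[(1-z)g])|}{I_v}.$$
Thus $\lambda_v$ is the relative error of the rescaled message, and $\kappa_v$ measures its miscalibration. We have $r_vZ'_i=X_vX_i\,\mu_is_iM'_i$, and $X_vX_i$ is independent of $(M_i,M'_i)$. Therefore
$$\mathbb E[\phi(r_vZ'_i)-\phi(Z_i)]=\mathsf E_i(D_{\mu_i}\phi).\tag{IV.5}$$

### B. Reduction to two lemmas

The first lemma linearizes one step of the recursion.

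**Lemma IV.2.** *There is $c_1=c_1(\beta)>0$ such that the following holds whenever $c_0\le c_1$. Let $\epsilon_v\le\kappa\le\lambda\le c_1$, and suppose that $\kappa_i\le\kappa$ and $\lambda_i\le\lambda$ for all children $i$ of $v$. Then every test function $F$ satisfies*
$$\Big|\mathsf E_v(D_\theta F)-\sum_i\mathsf E_i(D_\theta F_i)\Big|\le C\,|F|_\gamma\,I_v^2\,(\epsilon_v+\lambda\kappa+\lambda^3).$$
*If $F$ is a score, the term $\epsilon_v$ can be omitted. For a leaf, the sum is empty.*

The absence of a term $\lambda^2$ is what will let the induction close.

The second lemma says that the linearized recursion dissipates. Let $\mathcal G$ be the class of calibration tests with $N(F):=\|g\|<\infty$. Let $\mathcal W$ be the class of scores for which $w$ is a finite positive combination of functions $(1+tz)^{-3}$ with $-1<t<1$. For these put $N(F):=w(0)$. In both classes, $|F|_\gamma\le CN(F)$.

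**Lemma IV.3.** *The classes $\mathcal G$ and $\mathcal W$ are closed under pullback. There are functionals $U_v$ on them, and $c_2=c_2(\beta)\in(0,1)$, such that*
$$cI_vN(F)\le U_v(F)\le CI_vN(F),\qquad\sum_iU_i(F_i)\le(1-c_2I_v)\,U_v(F).$$

*Proof of Proposition IV.1.* Take $c_0\le\min\{c_1,c_2/6\}$. Fix $v$ and $F\in\mathcal G\cup\mathcal W$. For $u$ in the subtree of $v$, let $F_u$ be the iterated pullback, with $F_v=F$. For $j\in\{1,2\}$, Lemma IV.3 and the growth condition on $\epsilon$ give
$$\sum_{i:\pi(i)=u}\epsilon_i^j\,U_i(F_i)\le(1-c_2I_u/2)\,\epsilon_u^j\,U_u(F_u).$$
Summing over $u$ and telescoping yields
$$\sum_u\epsilon_u^j\,I_u^2\,|F_u|_\gamma\le C\epsilon_v^j\,I_v\,N(F).\tag{IV.6}$$

We prove by induction from the leaves that $\kappa_v\le A\epsilon_v$ and $\lambda_v\le A^2\epsilon_v$, for a constant $A\ge1$ chosen below. Suppose this holds at all proper descendants of $v$. At each $u$ in the subtree of $v$, apply Lemma IV.2 with $\kappa=2A\epsilon_u$ and $\lambda=2A^2\epsilon_u$. If $c_0$ is small enough in terms of $A$, then $\lambda\le c_1$ and
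$$\lambda\kappa+\lambda^3\le5A^3\epsilon_u^2\le\epsilon_u.$$
Sum over $u$ and use (IV.6).

For $F\in\mathcal G$ this gives $\kappa_v\le2C_*\epsilon_v$. For $F=2z-z^2\in\mathcal W$, equation (IV.3) gives $\mathsf E_v(D_\theta F)=-\theta^2\lambda_v^2I_v$, and we obtain $\lambda_v^2\le5C_*A^3\epsilon_v^2$. Here $C_*\ge1$ depends on neither $A$ nor $c_0$. Choosing $A=5C_*$ closes the induction. The bound on $\lambda_o$ is the proposition. □

*Proof of Theorem III.1.* The claim is trivial if $\epsilon>c_0$. Otherwise take $r_v=\nu_{ov}/\mu_{ov}$ and $\epsilon_v=\epsilon$, so that $s_v=r_v$. □

*Proof of Theorem III.2.* Take $r_v=1$ and
$$\epsilon_v=(\epsilon/\iota)\,(1+c_0\iota)^{-\max\{\ell-\operatorname{depth}(v),\,0\}}.$$
The last assertion follows from (IV.2) by induction. Leaves have $I_v=1$. If all children of $v$ have $I_i\ge1-1/\varrho$, then $J\ge\varrho-1$, and so $I_v\ge1-1/\varrho$. □

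### C. One step of the recursion (Proof of Lemma IV.2)

Normalize $|F|_\gamma=1$. Write $f=D_\theta F$, $f_s(z)=f(sz)$, $r=r_v$ and $\epsilon=\epsilon_v$. The variable $s$ ranges over $|s-1|\le2\epsilon$. We have $|f'|\le1$ on the disc of radius $1/\gamma>1$. For small $c_1$, Cauchy's estimates therefore bound each derivative of $f_s(z)$ in $(s,z)$ by a constant on $|z|\le1$. Only derivatives of bounded order are used below.

At a leaf, $I_v=1$ and $\mathsf E_v(f)=f(s_v)-f(1)=O(\epsilon)$. For a score, $f'(1)=0$, so this is $O(\epsilon^2)$. From now on $v$ is not a leaf. By (IV.2), $\chi:=\min\{1,J\}\le2I_v$.

*Step 1: one incoming message.* Let $[\phi]=\sup|\phi'|+\sup|\phi''|$, with suprema over $[-\theta,\theta]$. We claim that
$$|\mathbb E\phi(Z_i)-\phi(0)|\le[\phi]\,J_i,\tag{IV.7}$$
$$|\mathbb E\phi(sZ'_i)-\mathbb E\phi(Z_i)|\le C[\phi]\,\lambda J_i\qquad\text{for }s\in\{1,r\},\tag{IV.8}$$
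and, if $\phi$ is a test function,
$$|\mathbb E\phi(Z'_i)-\mathbb E\phi(Z_i)|\le C|\phi|_\gamma\,(\kappa+\lambda^2)J_i.\tag{IV.9}$$

Inequality (IV.7) is Taylor's theorem together with $\mathbb EZ_i=\mathbb EZ_i^2$.

For (IV.8), let $W=rZ'_i-Z_i$. Then $\mathbb EW^2\le\lambda^2J_i$, and (IV.1) gives $|\mathbb EW|\le\mathbb E|Z_iW|\le\lambda J_i$. The case $s=r$ follows from
$$\phi(Z_i+W)-\phi(Z_i)=\phi'(0)W+O\big([\phi]\,(|Z_iW|+W^2)\big).$$
Next, $\phi(z)-\phi(rz)=(1-r)\phi'(0)z+O(\epsilon[\phi]z^2)$, and the first two moments of $Z'_i$ are $O(J_i)$. So replacing $rZ'_i$ by $Z'_i$ costs $O(\epsilon[\phi]J_i)$. This proves the case $s=1$. It also reduces (IV.9) to the same bound with $rZ'_i$ in place of $Z'_i$.

To prove that bound, let $\phi'_{\rm e}$ and $\phi'_{\rm o}$ be the even and odd parts of $\phi'$. Put $g=-\phi'_{\rm o}-z\phi'_{\rm e}$ and $w=\phi'_{\rm e}-g'$. Then $\phi$ is the sum of the calibration test $(1-z)g$ and a score with weight $w$. Both $g$ and $w$ are $O(|\phi|_\gamma)$ on $|z|\le\theta$.

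By (IV.3), the score contributes $O(|\phi|_\gamma\lambda^2J_i)$. By (IV.5), the calibration test contributes at most $\kappa I_i\|tg(t\,\cdot)\|$, where $t=\mu_i/\theta\le\theta$. Schwarz's lemma gives $\|tg(t\,\cdot)\|=O(\mu_i^2|\phi|_\gamma)$, which proves (IV.9).

*Step 2: the other incoming messages.* We record two facts.

**(a)** Let $T$ be an $\oplus$-sum over all but at most two children $l$, each term being $Z_l$ or $Z'_l$. Consider a derivative of $f_s(z\oplus y\oplus T)$ in $(s,z,y)$ that involves $z$ or $y$. It is $O(1-T^2)$, uniformly over complex $|z|\le\gamma$ and real $|y|\le\theta$. Moreover $\mathbb E(1-T^2)\le Ce^{-J/4}$.

For the first claim, note that $|z\oplus y|\le\gamma\oplus\theta<1$ and $\partial_\zeta(\zeta\oplus T)=(1-T^2)/(1+\zeta T)^2$. For the second, $1-T^2\le2B(T)$ and $\mathbb EB(Z_l)\le1-J_l/2$. By (IV.8), also $\mathbb EB(Z'_l)\le1-J_l/4$ when $c_1$ is small.

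**(b)** Let $T$ be an $\oplus$-sum of some of the $Z_l$. For real $|z|\le\gamma$, the function $\mathbb Ef_s(z\oplus T)-f_s(z)$ and its derivatives in $(s,z)$ are $O(J)$.

This follows from Taylor expansion in $T$, since $\mathbb ET=\mathbb ET^2\le2J$.

*Step 3: interaction between errors.* Let $\Delta_i$ be the law of $Z'_i$ minus the law of $Z_i$. Replace the $Z_i$ by the $Z'_i$ one at a time, and then do the same inside each resulting term. This gives
$$\mathbb Ef_r(M'_v)-\mathbb Ef_r(M_v)=\sum_i\int K_if_r\,d\Delta_i+\sum_{j<i}\mathbb E\iint f_r(z\oplus y\oplus T_{ij})\,\Delta_i(dz)\,\Delta_j(dy),$$
where each $T_{ij}$ is as in (a). In the double integral, apply (IV.9) in $z$ to the first two $y$-derivatives of the integrand, and then apply (IV.8) in $y$. By (a), the double sum is at most
$$C\lambda(\kappa+\lambda^2)\,J^2e^{-J/4}\le C\chi^2(\lambda\kappa+\lambda^3)$$
in absolute value.

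*Step 4: rescaling by $r$.* Let $k_{i,s}(z)=(K_if_s)(z/s)$. Then
$$\int K_if_r\,d\Delta_i=\mathbb E[k_{i,r}(rZ'_i)-k_{i,r}(Z_i)]+\mathbb E[k_{i,r}(Z_i)-k_{i,r}(rZ_i)].$$
We have $[\partial_sk_{i,s}]\le CJe^{-J/4}$. For $J\ge1$ this follows from (a). For $J\le1$ it follows from (b), because $f_s(z/s)=f(z)$ does not depend on $s$.

Apply (IV.8) to $k_{i,r}-k_{i,1}$ and (IV.5) to $k_{i,1}$. The first expectation above becomes $\mathsf E_i(D_\theta F_i)+O(\epsilon\lambda J_iJe^{-J/4})$. Together with Step 3 and $\epsilon\le\kappa$, this gives
$$\mathbb E[f(rM'_v)-f(M_v)]=\sum_i\mathsf E_i(D_\theta F_i)+\Theta(r)+O\big(\chi^2(\lambda\kappa+\lambda^3)\big),\tag{IV.10}$$
where, with $\psi_s=f_s-f$,
$$\Theta(s)=\mathbb E\psi_s(M_v)+\sum_i\mathbb E[k_{i,s}(Z_i)-k_{i,s}(sZ_i)].$$

We claim that $|\Theta'|+|\Theta''|\le C\chi^2$. For $J\ge1$, the first term has bounded derivatives, and (a) and (IV.7) bound the derivatives of the sum by $CJe^{-J/4}$.

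For $J\le1$, put $T_i=\bigoplus_{j<i}Z_j$. Telescoping the first term gives $\Theta(s)=\sum_i\mathbb E\,e_{i,s}(Z_i)$, where
$$e_{i,s}(z)=\mathbb E[\psi_s(z\oplus T_i)-\psi_s(T_i)]+k_{i,s}(z)-k_{i,s}(sz).$$
This function vanishes at $z=0$. By (b), the expectation in it equals $\psi_s(z)$ and the other two terms together equal $-\psi_s(z)$, up to errors that are $O(J)$ along with their derivatives. Applying (IV.7) to the $s$-derivatives of $e_{i,s}$ proves the claim.

Since $\Theta(1)=0$, we obtain $\Theta(r)=O(\epsilon\chi^2)$. Furthermore,
$$\Theta'(1)=\mathbb E[M_vf'(M_v)]-\sum_i\mathbb E[Z_i\,(K_if)'(Z_i)].$$
If $F$ is a score, each term has the form $\mathbb E[(1-Z)Zw(Z)]$ with $Z$ calibrated and $w$ even, and so it vanishes. In that case $\Theta(r)=O(\epsilon^2\chi^2)$.

*Step 5: passing from $r$ to $s_v$.* The quantity $\mathsf E_v(f)$ differs from the left side of (IV.10) by
$$\int_r^{s_v}\mathbb E\,\partial_sf_s(M'_v)\,ds,$$
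and the interval has length at most $\epsilon I_v$. Replace the $Z'_i$ by the $Z_i$ one at a time, using (IV.8) and (a). The integrand becomes $\mathbb E[M_vf'(sM_v)]+O(\lambda\chi)$.

Since $\mathbb EM_v=\mathbb EM_v^2=I_v$, the function $s\mapsto\mathbb E[M_vf'(sM_v)]$ and its derivative are $O(I_v)$. For a score this function vanishes at $s=1$. The integral is therefore $O(\epsilon I_v^2)$ in general and $O(\epsilon\lambda I_v^2)$ for a score. As $\epsilon^2\le\epsilon\lambda\le\kappa\lambda$, the lemma follows. □

### D. The potentials (Proof of Lemma IV.3)

*a) Closure.* Both classes are clearly closed under $D_t$. For $q=\tanh b$, the operator
$$V_qg(z)=\frac{\sqrt{1-q^2}}{1+qz}\,g(z\oplus q)$$
preserves the Hardy norm, by a change of variable on the unit circle. The map (IV.4) sends $g$ to $\operatorname{sech}(b)\,(V_qg+V_{-q}g)/2$, whose norm is at most $\operatorname{sech}(b)\|g\|$. It sends $w$ to
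$$\frac12\sum_\pm\frac{(1-q^2)^2}{(1\pm qz)^3}\,w(z\oplus\pm q).$$
This is again of the required form, because $(1+qz)\big(1+t(z\oplus q)\big)=(1+tq)\big(1+(t\oplus q)z\big)$.

*b) Definition.* For $m=\tanh a\in[0,1)$, put
$$\Phi_m(F)=\begin{cases}\operatorname{sech}(a)\;a\,\Gamma(a),&F\in\mathcal W,\\[4pt] \operatorname{sech}(a)\,\displaystyle\inf_{R>\|g\|}\Big\{a^2R+\frac{\Gamma(a)^2}R\Big\},&F\in\mathcal G,\end{cases}$$
and define $U_v(F)=\mathbb E\,\Phi_{\theta|M_v|}(F)$.

On each class, $\Phi_m$ is convex and positively homogeneous. For $\mathcal G$, convexity holds because we minimize a jointly convex function of $(g,R)$ over a convex set. Cauchy–Schwarz gives $|g(m)|\le m\|g\|/\sqrt{1-m^4}$, so $|\Gamma(a)|\le a\|g\|$. For $g\ne0$, the infimum is therefore the value at $R=\|g\|$.

For $F\in\mathcal W$, we have $w(0)/8\le w\le Cw(0)$ on $[-\gamma,\gamma]$. In both classes it follows that
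$$cm^2N(F)\le\Phi_m(F)\le Cm^2N(F)\qquad\text{for }m\le\gamma.\tag{IV.11}$$
This proves the two-sided bound on $U_v$.

*c) Merges.* Let $Z$ and $T$ be independent and calibrated, with values in $(-1,1)$. We claim that
$$\mathbb E\,\Phi_{|Z|}(K_TF)+\mathbb E\,\Phi_{|T|}(K_ZF)\le\mathbb E\,\Phi_{|Z\oplus T|}(F).\tag{IV.12}$$
By convexity, it suffices to treat fixed magnitudes $|Z|=\tanh a$ and $|T|=\tanh b$. Then $|Z\oplus T|=\tanh|a\pm b|$ with probabilities $\cosh(a\pm b)/(2\cosh a\cosh b)$. Put
$$x=\frac{\Gamma(a+b)+\Gamma(a-b)}2,\qquad y=\frac{\Gamma(b+a)+\Gamma(b-a)}2 .$$
Since $\Gamma$ is odd, $\Gamma(a\pm b)=x\pm y$.

Multiply (IV.12) by $\cosh a\cosh b$ and use (IV.4). For $F\in\mathcal W$, the result is the identity
$$ax+by=\tfrac12\sum_\pm(a\pm b)(x\pm y).$$
For nonzero $F\in\mathcal G$, the norm bound in part (a) shows that the left side is at most
$$(a^2+b^2)\|g\|+\frac{x^2+y^2}{\|g\|}.$$
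By the parallelogram law, this equals the right side. This proves (IV.12).

Splitting off one child at a time now gives
$$\sum_i\mathbb E\,\Phi_{|Z_i|}(K_iD_\theta F)\le\mathbb E\,\Phi_{|M_v|}(D_\theta F).\tag{IV.13}$$

*d) Edges.* The following lemma is proved in the Appendix.

**Lemma IV.4.** *Let $F\in\mathcal G\cup\mathcal W$ and $m_0\in(0,1)$. For $t\ge0$ with $m=e^tm_0<1$, let $H(t)=\Phi_m(D_{e^{-t}}F)$. Then $H$ is continuous and nonincreasing, and $H'(t)\le-cm^2H(t)$ whenever $t>0$ and $m\le\gamma$.*

Apply the lemma to $K_iD_\theta F$, from $m_0=|Z_i|=\mu_i|M_i|$ to $m=\theta|M_i|$. This shows that $\sum_iU_i(F_i)$ is at most the left side of (IV.13).

Next apply it to $F$, from $m_0=\theta|M_v|$ to $m=|M_v|$. For $t\le\log(1/\gamma)$ we have $m\le\gamma$, so (IV.11) gives
$$\Phi_{|M_v|}(D_\theta F)\le\Phi_{\theta|M_v|}(F)-cM_v^4N(F).$$
Both conclusions are trivial when the message is zero. Since $\mathbb EM_v^4\ge I_v^2$,
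$$\sum_iU_i(F_i)\le U_v(F)-cI_v^2N(F)\le(1-c_2I_v)\,U_v(F).$$
At a leaf there is nothing to prove. □

## V. Proof of the Sample Complexity Bounds

### A. Sufficient samples (Proof of Theorem III.3)

Write $\Lambda=\Lambda(k,\alpha)$ and $t=\sqrt{2\log(2p^2/\delta)/n}$. By the assumption on $n$, we may take $t\sqrt\Lambda$ to be at most any prescribed constant multiple of $\eta$.

For a pair $u,v$, let $\sigma_{uv}^2=\sum_e\mu_e^{-2}$, summed over the path from $u$ to $v$. The edge products are independent. By Hoeffding's inequality [8] and a union bound, with probability at least $1-\delta$ all pairs satisfy
$$|\widehat\mu_{uv}-\mu_{uv}|\le t,\qquad\Big|\sum_{e\in\mathsf{path}(u,v)}\frac{\widehat\mu_e-\mu_e}{\mu_e}\Big|\le t\sigma_{uv}.$$
We work on this event. Since $t/\alpha$ is small, $|\widehat\mu_e|\le|\mu_e|^{1/2}\le\beta^{1/2}$ on every edge.

Fix a query with $|S|\le k$. Call the edge $(\pi(v),v)$ *near* if $|\mu_{o\pi(v)}|\ge k^{-2}$, and *far* otherwise. The near edges form a subtree containing $o$. We change $\mu_e$ to $\widehat\mu_e$ in two stages.

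*a) Near edges.* On a path of near edges from $o$ to $v$, we have $\sum_e\log(1/|\mu_e|)\le2\log k+\log(1/\alpha)$. The function $e^{2x}/x$ is convex and bounded below by a positive constant for $x>0$. Hence
$$\frac{\mu_e^{-2}}{\log(1/|\mu_e|)}\le C\,\frac{\alpha^{-2}}{\log(1/\alpha)},$$
and so $\sigma_{ov}^2\le C\Lambda$. Using $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
$$\Big|\log\prod_{e\in\mathsf{path}(o,v)}\frac{\widehat\mu_e}{\mu_e}\Big|\le t\sigma_{ov}+t^2\sigma_{ov}^2\le Ct\sqrt\Lambda .$$
Apply Theorem III.1 with $\beta^{1/2}$ in place of $\beta$. Changing the near edges moves the root message by at most $Ct\sqrt\Lambda$ in $L^2(P)$.

*b) Far edges.* Interpolate linearly on the far edges. The map $\operatorname{atanh}(\nu\tanh h)$ has derivative at most $|\nu|$ in $h$ and at most $1/(1-\nu^2)$ in $\nu$, in absolute value. So for all observations, the derivative of the root message in $\nu_v$ is $O(|\mu_{o\pi(v)}|^{1/2})$.

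On each root-to-leaf path, these bounds sum over the far edges to $O(1/k)$. There are at most $k$ such paths. This stage therefore moves the root message by $O(t)$.

The two stages give $\mathcal R^{(k)}(P,Q)\le Ct\sqrt\Lambda\le\eta$.

Finally, for this class the Chow–Liu tree [5] is the maximum spanning tree for the weights $|\widehat\mu_{uv}|$. If $(u,v)$ is not an edge and $e$ lies on its path, then $|\mu_e|-|\mu_{uv}|\ge\alpha(1-\beta)>2t$. Hence that tree is $\mathsf T$. This last argument is standard; see [3]. □

### B. Necessary samples (Proof of Theorem III.4)

We first construct two models whose posteriors differ by much more than their laws on the observed variables.

**Lemma V.1.** *Let $\alpha<1/2$ and $\Delta\in(0,1]$. Take a complete $d$-ary tree of depth $L$ with root $o$, where $L=1$ or $d\alpha^4\ge2$. From each node at depth $L$ hang a path of total correlation $\rho\in(0,1)$, and let $S$ be the set of endpoints. Give the edges of the $d$-ary tree correlation $\alpha$ under $P$, and $\alpha(1+\Delta)^{1/L}$ under $\widetilde P$. Suppose that $\sigma:=d^{L/2}\alpha^L\rho\le1/100$. Then every function $\widehat m:\{\pm1\}^S\to[-1,1]$ satisfies*
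$$\mathbb E_P|\widehat m-m_o|+\mathbb E_{\widetilde P}|\widehat m-\widetilde m_o|\ge\Delta\sigma/3 .$$

*Proof.* Norms are taken with respect to the uniform measure. Write
$$\Pi(x)=2^{|S|}P(X_S=x\,|\,X_o=1)=\sum_{A\subseteq S}c_A\prod_{v\in A}x_v .$$
Here $c_A$ is the product of $\mu_e$ over the edges that have an odd number of elements of $A$ below them. The even part $\Pi_{\rm e}$ is the density of $X_S$, and the odd part is $\Pi_{\rm o}=m_o\Pi_{\rm e}$. The sum in the lemma therefore equals
$$\|\widehat m\Pi_{\rm e}-\Pi_{\rm o}\|_1+\|\widehat m\widetilde\Pi_{\rm e}-\widetilde\Pi_{\rm o}\|_1\ \ge\ \|\widetilde\Pi_{\rm o}-\Pi_{\rm o}\|_1-\|\widetilde\Pi_{\rm e}-\Pi_{\rm e}\|_1 .\tag{V.1}$$
The linear part of $\widetilde\Pi-\Pi$ is $\Delta\alpha^L\rho\sum_vx_v$. By Khintchine's inequality, its $L^1$ norm is at least $\Delta\sigma/\sqrt3$.

To bound the higher-order terms, let $W$ follow the model with edge correlations $\mu_e^2$, conditioned on $W_o=1$. The sums $R_j=(d\alpha^2)^{-j}\sum_{\operatorname{depth}(u)=j}W_u$ form a martingale with $R_0=1$. Given the spins at depth $L-1$, the variables $W_v$ with $v\in S$ are independent. The conditional means of the $\sigma^{-2}W_v$ lie in $[-1,1]$ and sum to $R_{L-1}$. Applying Hoeffding's lemma level by level,
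$$\sum_Ac_A^2\,\sigma^{-2|A|}=\mathbb E\prod_{v\in S}(1+\sigma^{-2}W_v)\le\mathbb Ee^{R_{L-1}}\le\exp\Big(1+\frac12\sum_{j=1}^{L-1}(d\alpha^4)^{-j}\Big)\le e^{3/2}.$$
Also,
$$0\le\widetilde c_A-c_A\le\big((1+\Delta)^{|A|}-1\big)c_A\le2^{|A|}\Delta\,c_A.$$
So the part of $\widetilde\Pi-\Pi$ of degree at least two has squared $L^2$ norm at most
$$e^{3/2}\Delta^2\sum_{j\ge2}(4\sigma^2)^j\le100\Delta^2\sigma^4 .$$
The right side of (V.1) is thus at least $\Delta\sigma(1/\sqrt3-20\sigma)\ge\Delta\sigma/3$. □

*a) The tree.* Let $k_0=\min\{k,p^{1/8}\}$, and set
$$L=\max\Big\{1,\Big\lfloor\frac{\log k_0}{6\log(1/\alpha)}\Big\rfloor\Big\},\qquad d=\lfloor k_0^{1/L}\rfloor,\qquad\bar d=\lfloor p^{1/(2L)}\rfloor .$$
The assumptions of the theorem give $d\ge4$, $d\alpha^2\ge1/2$, $d^L\le k$ and $L/\alpha^2\ge c\Lambda(k,\alpha)$. If $L\ge2$, then $d\ge\lfloor\alpha^{-6}\rfloor\ge2\alpha^{-4}$. Moreover $\bar d\ge d^4$ and $\log\bar d\ge(\log p)/(4L)$.

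Let $L'$ be the least positive integer with $\sigma:=d^{L/2}\alpha^L\beta^{L'}\le1/100$. Then $\sigma>\beta/100$ and $L'\le C\log p$.

Take a complete $\bar d$-ary tree of depth $L$. From each node at depth $L$, hang a path of $L'$ edges with correlation $\beta$. This uses at most $\sqrt p\,(L'+2)\le p$ nodes. Attach the remaining nodes anywhere, with correlation $\beta$. This is the tree $\mathsf T$.

*b) The prior.* Put $\Delta=1200\eta/\beta\le1$. Independently and with equal probabilities, make each edge of the $\bar d$-ary tree *low*, with correlation $\alpha$, or *high*, with correlation $\alpha(1+\Delta)^{1/L}\le\beta$.

Draw $P$ from this prior, draw the samples from $P$, and draw $\widetilde P$ from the posterior given the samples. The pairs $(P,\text{samples})$ and $(\widetilde P,\text{samples})$ have the same law.

Call an edge *good* if it is low in $P$ and high in $\widetilde P$. The likelihood factorizes over edges, so edges are good independently, with a common probability $q$. Let $p_0$ and $p_1$ be the laws of the $n$ observed products on a low edge and on a high edge. The two correlations differ by at most $\alpha\Delta/L$. Therefore
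$$q=\frac12\sum\frac{p_0p_1}{p_0+p_1}\ge\frac14\Big(\sum\sqrt{p_0p_1}\Big)^2\ge\frac14e^{-\mathrm{KL}(p_1\|p_0)}\ge\frac14e^{-2n\alpha^2\Delta^2/L^2}\ge\frac14\,\bar d^{\,-1/8}.$$
The last step uses the assumed bound on $n$. Hence $\bar dq\ge8d$.

*c) The hard query.* Call every node at depth $L$ *successful*. Call a higher node successful if at least $d$ of its children are successful and joined to it by good edges. By induction, each node is successful with probability at least $3/4$. Indeed, the number of such children is binomial with mean at least $6d\ge24$, and Chebyshev's inequality applies.

If the root is successful, there is a $d$-ary subtree of good edges. Lemma V.1 applies to the corresponding query, which has $d^L\le k$ observed nodes. Since $\Delta\sigma/3>4\eta$, every predictor $Q$ then satisfies
$$\mathcal R^{(k)}(P,Q)+\mathcal R^{(k)}(\widetilde P,Q)>2\eta.$$
The two losses have the same law, so each exceeds $\eta$ with probability at least $3/8$. Some $P$ in the support of the prior therefore has failure probability at least $3/8$. □

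## Appendix: Proof of Lemma IV.4

Write $m=\tanh a$ and $u=m^2$. Then $du/dt=2u$ and $da/dt=\sinh a\cosh a$. Below, $g$ and $w$ denote the functions belonging to $D_{e^{-t}}F$. Continuity of $H$ is immediate, and we may assume $N(F)>0$.

*a) Scores.* A change of variable gives
$$H=\frac a{\sinh a}\int_0^1\sqrt{1-uy^2}\;u\,w(my)\,dy .$$
The factor $u\,w(my)$ is positive and does not depend on $t$. The square root decreases with $t$. Since $a\ge m(1+u/3)$,
$$\frac d{dt}\log\frac a{\sinh a}=-\cosh^2(a)\Big(1-\frac ma\Big)\le-\frac u4 .$$
Thus $H'\le-uH/4$.

*b) Calibration tests.* Put
$$\varphi=\frac{a^2}u,\qquad G=u\|g\|,\qquad\omega=\frac{|g(m)|}{m\|g\|},\qquad\mathcal D=\frac{\sum_j(j-1)g_j^2}{\|g\|^2}.$$
For $t>0$, the quantity $\mathcal D$ is finite and $dG/dt=-\mathcal DG$. The product $\omega G=m|g(m)|$ does not depend on $t$. Differentiating
$$H=\sqrt{1-u}\,\varphi\,G+(1-u)^{3/2}\,\frac{(\omega G)^2}{G}$$
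gives
$$\frac{H'}{u\sqrt{1-u}\,G}=\Xi-3\omega^2-\frac{\varphi-(1-u)\omega^2}u\,\mathcal D,\tag{A.1}$$
where
$$\Xi=\frac{(a\coth a)^4}{a^2}\Big(\frac{\sinh2a}a-2-\sinh^2a\Big).$$

We first bound $\Xi$. Let $z=a^2/3$. In the series below, all terms after the first are negative, so
$$\frac{\sinh2a}a-2-\sinh^2a=\sum_{j\ge1}\frac{(2a)^{2j}}{(2j)!}\Big(\frac2{2j+1}-\frac12\Big)\le\frac{a^2}3\Big(1-\frac35z-\frac{18}{35}z^2\Big)\le\frac25a^2(1-z).$$
The last step holds because $\frac{18}{35}z^2-\frac35z+\frac15$ has negative discriminant. Since $a\coth a\le1+z$,
$$\Xi\le\frac25\max_{0\le z\le1}(1+z)^4(1-z)=\frac4{25}\Big(\frac85\Big)^4<1.05 .\tag{A.2}$$

Next we bound the coefficient of $\mathcal D$. Let $\zeta=\sum_{l\ge1}u^{2l}/(2l)$. Squaring the series of $\operatorname{atanh}$ gives
$$\varphi=\sum_{j\ge0}\varphi_ju^j,\qquad\varphi_j=\frac1{j+1}\sum_{i=0}^j\frac1{2i+1}.$$
Here $\varphi_0=1$, $\varphi_1=2/3$, and $\varphi_j\ge3/(2j+2)$ for $j\ge2$. Thus $\varphi_{2l}+\varphi_{2l+1}\ge7/(8l)$ for $l\ge1$, and so $(\varphi-1)/u\ge\frac23+\frac74\zeta$. Cauchy–Schwarz gives $\omega^2\le1/(1-u^2)$. Hence
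$$\frac{\varphi-(1-u)\omega^2}u\ge\frac{\varphi-1}u+\frac1{1+u}\ge\frac76+\frac74\zeta .\tag{A.3}$$

Finally, $\omega$ and $\mathcal D$ cannot both be small. Normalize $\|g\|=1$. As $g$ is odd, $1-g_1^2\le\mathcal D/2$, and
$$|g_1|\le\omega+\sum_{j\ge3}|g_j|m^{j-1}\le\omega+\sqrt{\zeta\mathcal D}.$$
By Cauchy–Schwarz, using $\frac13+\frac47=\frac{19}{21}$,
$$1\le\big(\omega+\sqrt{\zeta\mathcal D}\big)^2+\frac{\mathcal D}2\le\frac{19}{21}\Big(3\omega^2+\Big(\frac76+\frac74\zeta\Big)\mathcal D\Big).\tag{A.4}$$

By (A.2)–(A.4), the right side of (A.1) is at most $1.05-21/19<-1/20$. So $H$ is nonincreasing. For $m\le\gamma$, (IV.11) gives $H\le CG$, and therefore $H'\le-cuH$. □
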